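# Rank versus Bits: When Soft Forward-Backward Representations Match Arbitrary Policy Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft forward-backward (Soft FB) representations pretrain the maximum entropy policies of a $d$-dimensional space of rewards, then search among them to optimize a general utility. Their known guarantee requires $d$ to be at least the number $n$ of state-action pairs. We compare the rank that is needed with the number of bits that *any* pretrained agent needs to index its policies. We consider finite discounted MDPs with horizon $H$, Lipschitz utilities, exact soft-optimal policies and exhaustive search. The backward map is chosen rather than learned.

For state-action utilities, we prove that in every MDP, if some library of $2^b$ policies has regret $\varepsilon/(30H)$, then Soft FB has regret $\varepsilon$ at rank $O(Hb/\varepsilon)$. This holds for the class of all bounded rewards and for the class of all Lipschitz utilities. For utilities of any fixed number of criteria, the rank is $O(Hb^2/\varepsilon^3)$. The backward map is explicit and ignores the dynamics, and the factor $H$ in the regret is optimal for rewards. For state-only utilities, we prove a similar result under all-policy coverage, with polynomial losses in accuracy and rank. Without coverage it fails: there are MDPs in which $O(\log n)$ bits suffice at a given accuracy, while every Soft FB model needs rank $\Omega(n)$.

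## 1. Introduction

A zero-shot reinforcement learning (RL) agent is pretrained without a task and later selects a behavior through a short code. In successor feature and forward-backward (FB) methods, this code is a vector $z\in\mathbb R^d$. It selects the optimal policy for a reward that is linear in $z$ (Barreto et al., 2017; Touati & Ollivier, 2021). Bagatella et al. (2026) add entropy regularization and test-time search over $z$. Their method, Soft FB, handles *general utilities*, which are nonlinear functions of the occupancy measure.

Their guarantee assumes an exact factorization of the successor measure. This forces $d$ to be at least the number of state-action pairs (Zheng et al., 2026), whereas their experiments use $d=50$. They leave open which policies are retrieved at small rank.

Small rank could fail for two reasons. The environment may require so many behaviors that no short code can index them. Or a short code may exist, but not one that consists of the coefficients of a reward. The first obstacle affects every method, while the second would be a reason to change the architecture.

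We separate the two by comparing Soft FB with an arbitrary *library* of $2^b$ policies, tailored to the MDP. Such a library models any agent with a $b$-bit task code, whatever its encoder and decoder. Our results concern finite MDPs and exact soft-optimal policies. They assert that good embeddings exist, not that they can be found efficiently.

- **For state-action utilities, reward embeddings are nearly optimal in every MDP.** A fixed backward map of rank $\mathrm{poly}(b,H,1/\varepsilon)$ has regret $\varepsilon$ whenever some $b$-bit library has regret $\varepsilon/(30H)$ (Theorem 4.2). The main step shows that the existence of a small library forces near-optimal policies to be sparse.
- **For deterministic dynamics and a fixed initial state, the size of the MDP is irrelevant.** At small constant regret, the worst-case rank for utilities of $m$ criteria is $\Theta(H\log(m+2))$ (Theorem 4.3).
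- **For state-only utilities, coverage matters.** If one policy covers all others, a state-only backward map competes with every library, up to polynomial losses (Theorem 4.4). Without coverage, the gap between rank and bits can be exponential (Theorem 4.5).

Sections 2 and 3 set up the problem, and Section 4 states the results. Sections 5 and 6 discuss related work and limitations. Proofs are in Appendix A.

## 2. Background

We consider a reward-free MDP with finite state space $\mathcal S$, finite nonempty action sets $\mathcal A(s)$, kernel $P$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. Let $\mathcal X$ be the set of state-action pairs, and write
$$n=|\mathcal X|,\qquad A=\max_s|\mathcal A(s)|\ge2,\qquad H=\frac1{1-\gamma}.$$
An *episode* starts from $\mu_0$ and ends after each step with probability $1-\gamma$. The occupancy $M^\pi(x)$ is the expected number of visits to $x\in\mathcal X$ in an episode, divided by $H$.

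Policies may be randomized and history-dependent. Their occupancies form a polytope $\mathcal K$ of probability vectors. Its vertices come from deterministic stationary policies, and each of its points comes from a stationary Markov policy (Altman, 1999).

We use a nested family of utility classes.

- $\mathcal U_0$ consists of the linear utilities $M\mapsto\langle r,M\rangle$ with $r\in[-1,1]^{\mathcal X}$.
- For $1\le m<\infty$, $\mathcal U_m$ consists of the functions $g(\langle r_1,M\rangle,\dots,\langle r_m,M\rangle)$. Here $r_i\in[-1,1]^{\mathcal X}$, and $g$ is 1-Lipschitz for $\|\cdot\|_\infty$. Both are revealed only at test time, and $g$ need not be concave.
- $\mathcal U_\infty$ consists of all functions that are 1-Lipschitz for $\|\cdot\|_1$.

Up to scaling, $\mathcal U_m$ includes robust RL, penalized constraints and feature matching. We write $\mathcal U_0^{\mathcal S}$ and $\mathcal U_\infty^{\mathcal S}$ for the corresponding classes of functions of the state marginal.

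The *regret* of a set of policies $\Pi$ on a class $\mathcal U$ is
$$\operatorname{Reg}(\Pi,\mathcal U)=\sup_{f\in\mathcal U}\Big[\max_{M\in\mathcal K}f(M)-\sup_{\pi\in\Pi}f(M^\pi)\Big].$$
Regret at most $\varepsilon$ on $\mathcal U_\infty$ means that the occupancies of $\Pi$ are $\varepsilon$-dense in $\mathcal K$. It therefore controls every continuous utility through its modulus of continuity.

For an integer $b\ge1$, a *$b$-bit library* is any set of at most $2^b$ policies.

## 3. Soft Forward-Backward Representations at Finite Rank

Let $B\in\mathbb R^{d\times n}$ be a backward map, and call $d$ its rank. For fixed $B$, the optimal forward map is a successor feature (Touati & Ollivier, 2021; Touati et al., 2023). After a linear change of the variable $z$, the score $F_z^\top z$ is thus the action value of the reward $r_z=B^\top z$. With an exact forward map, entropy critic and actor, Soft FB retrieves the policies
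$$\pi_z(a|s)=e^{Q_z(s,a)-V_z(s)},\qquad Q_z=r_z+\gamma PV_z,\qquad V_z(s)=\ln\sum_{a}e^{Q_z(s,a)}.\tag{1}$$
We take (1) as the definition of the model and set
$$\Pi_B=\{\pi_z:z\in\mathbb R^d\},\qquad \Pi_B^R=\{\pi_z:\|r_z\|_\infty\le R\}.$$
The *scale* $R$ acts as an inverse temperature. Every $\pi_z$ is a single stationary Markov policy.

Bagatella et al. (2026) show that $\Pi_B$ has zero regret when the rewards $r_z$ span $\mathbb R^{\mathcal X}$. At smaller rank and bounded scale, Soft FB cannot do much better than a library.

**Proposition 3.1.** *Let $\mathcal U\subseteq\mathcal U_\infty$. If $\operatorname{Reg}(\Pi_B^R,\mathcal U)\le\varepsilon$, then some library of at most $(1+2RH^2/\varepsilon)^d$ policies has regret at most $2\varepsilon$ on $\mathcal U$.*

Up to a logarithm, the rank must therefore be at least the number of bits. We ask whether the converse holds. The direct construction spends one feature on each library policy, and so gives only $d\le2^b$.

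## 4. Rank versus Bits

### 4.1. Core construction

Choose an arbitrary *default* action in each state, and let $\mathcal D\subset\mathcal X$ be the set of non-default pairs. An occupancy is *$k$-sparse* if it is positive on at most $k$ pairs of $\mathcal D$. It may still visit every state.

We use two backward maps from compressed sensing. Both vanish on default pairs, and neither depends on $P$, $\mu_0$ or $\gamma$.

- The **moment map** $B_k$ assigns distinct reals $t_x$ to the pairs $x\in\mathcal D$ and has columns $(1,t_x,\dots,t_x^{2k})$. Its rank is $2k+1$.
- The **random map** $\tilde B_k$ has, on $\mathcal D$, a row of ones and $d'=\lceil c\,k\ln(2n)\rceil$ rows of independent uniform signs divided by $\sqrt{d'}$. Here $c$ is a large absolute constant.

**Theorem 4.1.** *In every MDP on $\mathcal X$, every $k$-sparse occupancy is a limit of occupancies of policies in $\Pi_{B_k}$.*

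*With probability at least $1-1/n$, the random map has the following property, for all such MDPs and all $\eta>0$. Every $k$-sparse occupancy is within $\ell_1$ distance $\eta$ of the occupancy of a policy in $\Pi^R_{\tilde B_k}$, where $R=32H\sqrt k\ln A/\eta$.*

### 4.2. Guarantees

Our main result shows that sparsity accounts for every sufficiently accurate library.

**Theorem 4.2.** *Let $m\in\{0,1,\dots,\infty\}$ and $\varepsilon\in(0,1]$. Consider any finite MDP in which some $b$-bit library has regret at most $\varepsilon/(30H)$ on $\mathcal U_m$. Set*
$$k=j\Big\lceil\frac{30Hb}{\varepsilon}\Big\rceil,\qquad j=\begin{cases}1,&m\in\{0,\infty\},\\ \min\{m+1,\lceil420\,b/\varepsilon^2\rceil\},&\text{otherwise.}\end{cases}$$
*Then $\operatorname{Reg}(\Pi_{B_k},\mathcal U_m)\le\varepsilon$. With probability at least $1-1/n$, the same bound holds for $\Pi^R_{\tilde B_k}$ with $R=320H\sqrt k\ln A/\varepsilon$.*

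The moment map gives a rank with no dependence on $n$, but it may need a very large scale. The random map has polynomial scale at the cost of a factor $\ln(2n)$ in rank. Together with Proposition 3.1, this shows that rank and bits are polynomially equivalent in each MDP, up to logarithms and a factor $O(H)$ in accuracy.

The idea is as follows. Suppose that a deterministic policy often reaches states that are individually unlikely. We construct a reward that pays for departing from this policy on a random half of those states, and penalizes every other departure. The *first* departure of any fixed policy is spread thinly over these states, so a small library cannot align with the random half. A hitting probability calibrates the reward so that later departures cannot recover the loss.

When the dynamics are deterministic, sparsity holds automatically.

**Theorem 4.3.** *Let $m<\infty$ and $\varepsilon\in(0,1]$. In every MDP with deterministic transitions and a single initial state, a moment map of rank*
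$$O\Big(H\ln\frac4\varepsilon\cdot\min\Big\{m+1,\frac{\ln(m+2)}{\varepsilon^2}\Big\}\Big)$$
*has regret at most $\varepsilon$ on $\mathcal U_m$. For every $H\ge2$, there is such an MDP in which every backward map with regret at most $10^{-3}$ on $\mathcal U_m$ has rank $\Omega(H\ln(m+2))$.*

### 4.3. State-only utilities

Implementations usually let the backward map depend on the state alone. For state-only tasks, a small library no longer implies sparsity, because actions with similar consequences become interchangeable. Under coverage, we show that it implies low rank instead.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Suppose that a stationary policy $\pi_0$ satisfies $M\le C\,M^{\pi_0}$ entrywise for all $M\in\mathcal K$. Let $\varepsilon\in(0,1]$ and*
$$\eta=\frac{c\,\varepsilon^4}{C^2H^4\ln^2(2CH/\varepsilon)}.$$
*If some $b$-bit library has regret at most $\eta$ on $\mathcal U_0^{\mathcal S}$, then there is a state-only backward map $B$ of rank $d\le Cb/\eta^2$ such that*
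$$\operatorname{Reg}(\Pi_B^R,\mathcal U_\infty^{\mathcal S})\le\varepsilon,\qquad R=16Hd\sqrt C\ln A/\varepsilon^2.$$

Here $B$ depends on the MDP. The hypothesis concerns only linear rewards, while the conclusion covers all Lipschitz state utilities. The coverage assumption cannot be dropped.

**Theorem 4.5.** *For every $H\ge2$ and $\eta>0$, there are a constant $c_\eta>0$ and MDPs with arbitrarily large $n$ in which the following hold.*

1. *A library of at most $n$ policies has regret at most $\eta$ on $\mathcal U_0^{\mathcal S}$, and at most $\eta+2/H$ on $\mathcal U_0$.*
2. *An $O_\eta(\ln n)$-bit library has regret at most $2\eta$ on $\mathcal U_\infty^{\mathcal S}$.*
3. *Every backward map of rank at most $c_\eta n$, even one that depends on actions, has $\operatorname{Reg}(\Pi_B,\mathcal U_0^{\mathcal S})\ge1/16$.*

**Counterexample.** The agent first selects one of $N$ random sign vectors. The environment then forgets this choice, retaining only a few coordinates of the vector up to a global sign. The agent must supply that sign. A library stores the index of the vector in $\log_2N$ bits. Soft FB must instead recover each sign from a linear function of $z$, which is impossible at small rank. Appendix A.5 gives the details.

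**Remark 4.6.** The accuracy required in Theorem 4.2 is optimal up to a constant, already for $m=0$. Let $\varepsilon\le1/32$, and take $\eta=2/H$ in Theorem 4.5. Start that MDP as usual with probability $32\varepsilon$, and otherwise in a new absorbing state with one action. This multiplies all regrets on rewards by $32\varepsilon$. An $O(\ln n)$-bit library now has regret at most $128\varepsilon/H$ on $\mathcal U_0$, yet Soft FB needs rank $\Omega_H(n)$ to reach regret $\varepsilon$.

### 4.4. Inference

Given a target occupancy, our proofs obtain $z$ from a convex problem in $d$ variables (Lemma A.1). Given only a utility, they rely on search.

A linear rule such as $z=Br$ cannot replace this search. In a one-state MDP, a linear encoder with $d<n-1$ annihilates some reward $r$ with zero sum and $\|r\|_\infty=1$. It selects the same policy for $r$ and $-r$, and so has regret at least $1/2$ on one of them. With search, $B_1$ has rank three and zero regret on all rewards in this MDP.

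## 5. Related Works

**Zero-shot Reinforcement Learning.** Touati & Ollivier (2021) prove optimality of FB under exact factorization, and Bagatella et al. (2026) extend it to general utilities. Zheng et al. (2026) show that exact factorization requires full rank. Finite-rank analyses bound the error through spectral truncation (Azad et al., 2026), or optimize features on average over a reward prior (Ollivier, 2025). Cetin et al. (2024) propose nonlinear task encoders, and Tu et al. (2026) study inference beyond least squares. We are not aware of earlier work that compares the rank, MDP by MDP, with the best possible policy library.

**Policy Space Compression.** Mutti et al. (2022) seek a small set of policies whose occupancies cover all others in Rényi divergence, and show that this problem is NP-hard. Eysenbach et al. (2022) study skill discovery through the vertices of the occupancy polytope. Closest to Theorem 4.1 are Ay et al. (2013) and Montúfar et al. (2015), who build low-dimensional policy models from exponential families and small supports. Their models are not families of reward-optimal policies.

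**Techniques.** Matching feature expectations by maximum entropy is due to Ziebart et al. (2008), following Abbeel & Ng (2004). Recovering sparse nonnegative vectors from moments is the classical neighborliness of cyclic polytopes (Gale, 1963; Donoho & Tanner, 2005). Theorem 4.1 combines these two ideas. We also use Maurey's sampling argument (Pisier, 1981), conservative policy updates (Kakade & Langford, 2002), Auerbach's maximal-volume bases and sign-pattern counting (Alon et al., 1985; Ben-David et al., 2002). The new steps are the passage from a small library to sparsity or low rank, and the separating MDP.

## 6. Conclusion

For state-action utilities in finite MDPs, indexing soft policies by linear rewards costs only polynomial factors relative to an arbitrary task code, together with a factor $O(H)$ in regret. A similar statement holds for state-only utilities under coverage. Without coverage, the architecture itself can cause an exponential loss.

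**Limitations and Future Work.** We do not show that the FB loss learns our backward maps, or that search over $z$ is efficient. We do not analyze inexact training, Gaussian actors or continuous spaces. Our lower bounds use state-dependent action sets. We do not know whether the factor $H$ in the rank of Theorem 4.2 is necessary, or its quadratic dependence on $b$ for intermediate $m$. The exponents in Theorem 4.4 have not been optimized.

## A. Theoretical results and proofs

### A.1. Preliminaries, Proposition 3.1 and Theorem 4.1

We use three standard facts. First, suppose that two policies act identically before a stopping time, which the episode reaches with probability $p$. The expected number of steps from that time on is $H$, so
$$\|M^\pi-M^{\pi'}\|_1\le2p.\tag{2}$$
Second, coupling the actions of two stationary policies and applying (2) gives
$$\|M^\pi-M^{\pi'}\|_1\le H\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1.\tag{3}$$
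Third, let $V$ be the value function of a stationary policy $\pi_0$ for a reward $r$. Its advantage $\alpha_r=r+\gamma PV-V$ is linear in $r$ and satisfies
$$\|\alpha_r\|_\infty\le2H\|r\|_\infty,\qquad\langle r,M-M^{\pi_0}\rangle=\langle\alpha_r,M\rangle\quad\text{for all }M\in\mathcal K.\tag{4}$$

**Proof of Proposition 3.1.** The soft Bellman operator is a $\gamma$-contraction, so $\|Q_z-Q_{z'}\|_\infty\le H\|r_z-r_{z'}\|_\infty$. The softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. By (3),
$$\|M^{\pi_z}-M^{\pi_{z'}}\|_1\le H^2\|r_z-r_{z'}\|_\infty.$$
A ball of radius $R$ in a normed space of dimension at most $d$ has an $(\varepsilon/H^2)$-net of size at most $(1+2RH^2/\varepsilon)^d$. The policies of this net form the required library. ∎

**Lemma A.1.** *For every $B$, $M^\star\in\mathcal K$ and $\lambda>0$, some $z$ with $\|z\|_2\le\lambda$ satisfies $\|B(M^{\pi_z}-M^\star)\|_2\le(\ln A)/\lambda$.*

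*Proof.* For a stationary policy $\pi$, let $\mathcal E(\pi)\in[0,\ln A]$ be its action entropy averaged over its occupancy. The policy $\pi_z$ attains the maximum in the convex function
$$W(z)=\max_\pi\big[z^\top B(M^\pi-M^\star)+\mathcal E(\pi)\big].$$
Thus $B(M^{\pi_z}-M^\star)$ is a subgradient of $W$ at $z$. It is continuous in $z$, so it is the gradient. Also, $W\ge0$ and $W(0)\le\ln A$.

Let $z$ minimize $W$ on the ball of radius $\lambda$. Either $\nabla W(z)=0$, or $z=-\lambda\nabla W(z)/\|\nabla W(z)\|_2$. In both cases, convexity gives
$$\ln A\ge W(0)\ge W(z)-z^\top\nabla W(z)\ge\lambda\|\nabla W(z)\|_2.\qquad∎$$

**Proof of Theorem 4.1.** Apply (4) to the default policy, whose advantages vanish outside $\mathcal D$. Maximizing over $r\in[-1,1]^{\mathcal X}$ gives
$$\|M-M^\star\|_1\le2H\|(M-M^\star)|_{\mathcal D}\|_1\quad\text{for all }M,M^\star\in\mathcal K.\tag{5}$$
Let $M^\star$ be $k$-sparse, and let $T$ be its support in $\mathcal D$.

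*Moment map.* By Lemma A.1 and compactness, some limit $M\in\mathcal K$ of occupancies of $\Pi_{B_k}$ satisfies $B_kM=B_kM^\star$. The measures $M|_{\mathcal D}$ and $M^\star|_{\mathcal D}$ then give the same integral to every polynomial in $t_x$ of degree at most $2k$. The polynomial $\prod_{x\in T}(t-t_x)^2$ shows that $M$ vanishes on $\mathcal D\setminus T$. Lagrange interpolation on $T$ shows that $M=M^\star$ on $T$. By (5), $M=M^\star$.

*Random map.* Let $G$ be the block of random rows. With probability at least $1-1/n$, its restricted isometry constant of order $2k$ is at most $1/5$. This implies that, for all $v\in\mathbb R^{\mathcal D}$ and all sets $T$ with $|T|\le k$,
$$\|v_T\|_1\le\tfrac12\|v_{T^c}\|_1+2\sqrt k\,\|Gv\|_2$$
(Foucart & Rauhut, 2013, Theorems 9.2 and 6.13).

For $M\in\mathcal K$, put $v=(M-M^\star)|_{\mathcal D}$ and $e=\|\tilde B_k(M-M^\star)\|_2$. Since $v_{T^c}\ge0$, the row of ones gives $\|v_{T^c}\|_1\le e+\|v_T\|_1$. Combining the two inequalities yields $\|v_T\|_1\le5\sqrt k\,e$, and hence $\|v\|_1\le11\sqrt k\,e$.

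Take $\lambda=22H\sqrt k\ln A/\eta$ in Lemma A.1. By (5), the resulting $z$ satisfies $\|M^{\pi_z}-M^\star\|_1\le\eta$. The columns of $\tilde B_k$ have norm at most $\sqrt2$, so $\|r_z\|_\infty\le\sqrt2\lambda\le R$. ∎

### A.2. Proof of Theorem 4.2

**Lemma A.2.** *Suppose that a $b$-bit library $\mathcal L$ has regret at most $\eta/(3H)$ on $\mathcal U_0$. Then every vertex of $\mathcal K$ is within $\ell_1$ distance $8\eta$ of a $\lceil3Hb/\eta\rceil$-sparse occupancy.*

*Proof.* Fix a deterministic stationary policy $\pi$, and put $\delta=\eta/(3b)$. Let $h_s$ be the probability that an episode of $\pi$ visits $s$, so that $\sum_sh_s\le H$. Call $s$ *light* if $|\mathcal A(s)|\ge2$ and $h_s\le\delta$. Let $p$ be the probability that the episode visits a light state.

Consider the policy that follows $\pi$ until it reaches a light state, and plays default actions from then on. It uses at most $H/\delta$ non-default pairs. By (2), its occupancy is within $2p$ of $M^\pi$. It remains to prove that $p\le4\eta$.

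*The reward.* For each light state $s$, fix an action $a'(s)\ne\pi(s)$. Let $Z$ contain each light state independently with probability $1/2$. Let $u(s)$ be the probability that an episode of $\pi$ started at $s$ visits $Z$. Then $u=1$ on $Z$, and $u(s)=\gamma Pu(s,\pi(s))$ elsewhere. Define
$$r(s,a)=\begin{cases}0,&a=\pi(s),\\ 1-\gamma Pu(s,a),&s\in Z\text{ and }a=a'(s),\\ -3,&\text{otherwise.}\end{cases}$$
In the first case, $r+\gamma Pu\le u$, with equality outside $Z$. In the second case, $r+\gamma Pu=1=u$. In the third, $r+\gamma Pu\le-2$. Hence $u$ solves the Bellman optimality equation for $r$, and the optimal expected episode return is $\langle\mu_0,u\rangle$.

The first light state that $\pi$ visits lies in $Z$ with probability $1/2$. Therefore
$$\mathbb E_Z\langle\mu_0,u\rangle\ge p/2.\tag{6}$$

*The library.* For $\sigma\in\mathcal L$ and a light state $s$, let $\kappa_\sigma(s)$ be the probability that the first departure of $\sigma$ from $\pi$ in an episode is the pair $(s,a'(s))$. This number does not depend on $Z$. The two policies agree before that departure, so $\kappa_\sigma(s)\le h_s\le\delta$.

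The policy $\sigma$ earns nothing before its first departure. From that step on, its expected return is at most the optimal action value $r+\gamma Pu$. Its expected episode return therefore satisfies
$$J_r(\sigma)\le\sum_{s\text{ light}}\kappa_\sigma(s)\zeta_s,\qquad\zeta_s=\begin{cases}1,&s\in Z,\\-2,&s\notin Z.\end{cases}$$
For $0\le x\le1/3$ we have $(e^x+e^{-2x})/2\le1$. By independence, $\mathbb E_Z\exp(J_r(\sigma)/(3\delta))\le1$. Jensen's inequality then gives
$$\mathbb E_Z\max_{\sigma\in\mathcal L}J_r(\sigma)\le3\delta\ln|\mathcal L|\le\eta.\tag{7}$$

Finally, $\|r/3\|_\infty\le1$ and $J_r(\sigma)=H\langle r,M^\sigma\rangle$. The regret hypothesis thus gives $\langle\mu_0,u\rangle\le\max_\sigma J_r(\sigma)+\eta$ for every $Z$. With (6) and (7), this yields $p\le4\eta$. ∎

**Lemma A.3.** *Suppose that a $b$-bit library $\mathcal L$ has regret at most $\eta/(3H)$ on $\mathcal U_m$, where $4^b\le m\le\infty$. Then every point of $\mathcal K$ is within $\ell_1$ distance $8\eta$ of a $\lceil2Hb/\eta\rceil$-sparse occupancy.*

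*Proof.* Fix any policy $\pi$, and put $t=2b$ and $\delta=\eta/t$. Call a pair in $\mathcal D$ *light* if an episode of $\pi$ uses it with probability at most $\delta$. Let $\kappa(x)\le\delta$ be the probability that $x$ is the first light pair used, and let $p=\sum_x\kappa(x)$.

Switch permanently to default actions when $\pi$ is about to use a light pair. The resulting policy uses at most $H/\delta$ non-default pairs. By (2), it again suffices to show that $p\le4\eta$.

Suppose that $p>4\eta$. Greedy selection gives disjoint sets of light pairs $G_1,\dots,G_t$, each with $3\eta/t\le\kappa(G_i)<4\eta/t$. For $y\in[0,3\eta/t]^t$, modify $\pi$ when it first proposes a light pair. If that pair lies in $G_i$, play it with probability $y_i/\kappa(G_i)$. Otherwise, and at all later steps, play the default action. The resulting occupancy satisfies $M(G_i)=y_i/H$ for all $i$.

The utility
$$f_y(M)=-\sum_i\big|M(G_i)-y_i/H\big|=\min_{\omega\in\{\pm1\}^t}\sum_i\omega_i\big(M(G_i)-y_i/H\big)$$
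therefore has maximum zero. It belongs to $\mathcal U_{2^t}\subseteq\mathcal U_m$, because the sets $G_i$ are disjoint.

By the regret hypothesis, the $\ell_1$ balls of radius $\eta/3$ around the points $(HM^\sigma(G_i))_{i\le t}$, for $\sigma\in\mathcal L$, cover the cube $[0,3\eta/t]^t$. Each ball has volume $(2\eta/3)^t/t!\le(2e\eta/(3t))^t$. Hence $|\mathcal L|\ge(9/(2e))^{2b}>2^b$, a contradiction. ∎

We also need a sampling fact. Fix $m\ge1$ rewards in $[-1,1]^{\mathcal X}$, and write $M\in\mathcal K$ as a convex combination of vertices. Let $\bar M$ be the average of $j$ independent draws from this combination. Hoeffding's lemma gives
$$\mathbb E\max_{i\le m}|\langle r_i,\bar M-M\rangle|\le\sqrt{2\ln(2m)/j}.\tag{8}$$
Alternatively, by Carathéodory's theorem, a convex combination of $m+1$ vertices matches all $m$ values exactly.

**Proof of Theorem 4.2.** Put $\eta=\varepsilon/10$, and fix $f\in\mathcal U_m$. We claim that some $k$-sparse occupancy is $9\eta$-optimal for $f$.

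If $m=0$, a vertex is optimal and Lemma A.2 applies. If $m\ge4^b$, Lemma A.3 applies. In the remaining case, $2\ln(2m)/\eta^2\le420\,b/\varepsilon^2$. By (8) or Carathéodory's theorem, some convex combination of $j$ vertices is then $\eta$-optimal. Since $\mathcal U_0\subseteq\mathcal U_m$, we may replace each of these vertices by its approximation from Lemma A.2. The new combination lies in $\mathcal K$, is $k$-sparse, and loses at most a further $8\eta$. This proves the claim.

Theorem 4.1 approximates this occupancy within $\eta$, for either backward map. The total regret is at most $10\eta=\varepsilon$. ∎

### A.3. Proof of Theorem 4.3

*Upper bound.* Let $T=\lceil H\ln(4/\varepsilon)\rceil$. Follow a deterministic policy for $T$ steps, and then play default actions. The resulting occupancy is $T$-sparse. By (2), it lies within $2\gamma^T\le\varepsilon/2$ of the original.

Take $j=1$ if $m=0$, and $j=\min\{m+1,\lceil8\ln(2m)/\varepsilon^2\rceil\}$ otherwise. As above, every utility in $\mathcal U_m$ has an $(\varepsilon/2)$-optimal combination of $j$ vertices. It therefore has an $\varepsilon$-optimal occupancy that is $jT$-sparse, and Theorem 4.1 applies.

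*Lower bound.* Let $t=\max\{1,\lfloor\log_2(m+1)\rfloor\}$, $T=\lfloor H\rfloor$ and $N=tT$. At the initial state, the agent selects one of $t$ chains of length $T$. Each chain state has two actions, both leading to the next state. All chains end in an absorbing state.

Designate a correct action at each of the $N$ chain states. Let $x_c(M)$ be the occupancy of the correct pairs in chain $c$, and set $w=H^{-1}\sum_{h=1}^T\gamma^h$. Since $\gamma^T\ge1/4$, we have $w\ge1/8$. Consider the utility
$$f(M)=-\sum_c\big(w/t-x_c(M)\big)_+=\min_{J\subseteq[t]}\sum_{c\in J}\big(x_c(M)-w/t\big).$$
It has maximum zero and uses $2^t-1$ criteria. When $t=1$, it equals a linear utility on $\mathcal K$ up to a constant. The regret hypothesis therefore applies to $f$ for every $m\ge0$, and some $\pi_z$ has $f(M^{\pi_z})>-\varepsilon_0$ with $\varepsilon_0=1/512$.

Let $p_c$ be the probability that $\pi_z$ selects chain $c$, and let $e_c$ be its discount-weighted average error probability there. Then $x_c=wp_c(1-e_c)$, so
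$$\sum_c\big(1/t-p_c(1-e_c)\big)_+<8\varepsilon_0.$$
This bounds both $\sum_cp_ce_c$ and $\sum_c(1/t-p_c)_+$ by $8\varepsilon_0$. Hence $\sum_ce_c/t\le16\varepsilon_0$, and the unweighted average error probability is at most $64\varepsilon_0=1/8$. So the correct action has probability above $1/2$ in at least $3N/4$ states.

The two actions at a chain state have the same successor, so their log-odds are linear in $z$. We may assume $1\le d\le N$. By Sauer's lemma, thresholding these $N$ linear forms produces at most $(eN/d)^d$ patterns. By Hoeffding's inequality, each pattern agrees in at least $3N/4$ places with at most a fraction $e^{-N/8}$ of the designations. Thus $(eN/d)^d\ge e^{N/8}$, which gives $d=\Omega(N)$. ∎

### A.4. Proof of Theorem 4.4

Write $\rho=M^{\pi_0}$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. Coverage gives $\|M/\rho-1\|\le\sqrt C$ for all $M\in\mathcal K$. Let $\alpha_r$ denote the advantage of $\pi_0$. Set
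$$\theta=\frac\varepsilon{4\sqrt C},\qquad\Lambda=c_1\sqrt{\ln(2CH/\varepsilon)},\qquad\beta=e^{-\Lambda^2/4},\qquad\eta=\frac14\Big(\frac\theta{8\Lambda H}\Big)^4.$$
We choose the absolute constant $c_1$ large enough that $\Lambda\ge1$, $2H\beta\le\theta/4$ and $\sqrt C\beta\le\eta$. This fixes the constant $c$ in the theorem.

**Step 1: the features.** Let $v_j$ be the largest $j$-dimensional volume spanned in $L^2(\rho)$ by the advantages of $j$ rewards in $[-1,1]^{\mathcal S}$, with $v_0=1$. Let $d$ be the first index with $v_{d+1}\le\theta v_d$. Choose rewards $r_1,\dots,r_d$ attaining $v_d$ as the rows of $B$, and put $a_i=\alpha_{r_i}$.

By the choice of $d$, every $\alpha_r$ with $r\in[-1,1]^{\mathcal S}$ is within $\theta$ of the span of the $a_i$. Moreover, each $a_i$ is at distance at least $v_d/v_{d-1}>\theta$ from the span of the others. Consequently,
$$\alpha_r=\sum_iw_ia_i+e',\qquad\|e'\|\le\theta,\qquad|w_i|\le2H/\theta.$$
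By (4), all $M,M^\star\in\mathcal K$ satisfy
$$\langle r,M-M^\star\rangle\le\frac{2H\sqrt d}\theta\,\|B(M-M^\star)\|_2+2\sqrt C\,\theta.$$
If $d=0$, this already proves the theorem. Otherwise, apply Lemma A.1 with $\lambda=4H\sqrt d\ln A/(\theta\varepsilon)$. The resulting policy has a state marginal within $\ell_1$ distance $\varepsilon$ of that of $M^\star$, and its scale is at most $\sqrt d\,\lambda=R$. It remains to bound $d$.

**Step 2: a large advantage gives a gain.** We show that every $r\in[-1,1]^{\mathcal S}$ satisfies
$$\max_{M\in\mathcal K}\langle r,M-\rho\rangle\ge\frac{\|\alpha_r\|^4}{16H^4}.\tag{9}$$
Let $\nu=\|\alpha_r\|^2/(8H^4)$ and $\pi=\pi_0(1+\nu\alpha_r)$. This is a policy, because $|\nu\alpha_r|\le1$ and $\alpha_r$ has mean zero under $\pi_0$ in every state. By (3), $\|M^\pi-\rho\|_1\le2H^2\nu$.

The function $q(s)=\sum_a\pi_0(a|s)\alpha_r(s,a)^2$ takes values in $[0,4H^2]$. Hence (4) gives
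$$\langle r,M^\pi-\rho\rangle=\nu\langle q,M^\pi\rangle\ge\nu\big(\|\alpha_r\|^2-4H^4\nu\big),$$
which is (9).

**Step 3: a random reward.** Define $\Phi:\mathbb R^d\to L^2(\rho)$ by $\Phi g=d^{-1/2}\sum_ig_ir_i$. Its squared singular values sum to at most one. Let $E$ be the span of the right singular vectors for its $\lceil d/2\rceil$ smallest singular values. The restriction of $\Phi$ to $E$ has squared operator norm at most $2/d$.

Let $g$ be a standard Gaussian vector in $E$, and put $\xi=d^{-1/2}\sum_ig_ir_i$. Each $\xi(s)$ is a centered Gaussian with variance at most one.

Let $G$ be the Gram matrix of the $a_i$, and let $P_E$ be the orthogonal projection onto $E$. Step 1 gives $(G^{-1})_{ii}\le\theta^{-2}$. By Cauchy–Schwarz, $(d/2)^2\le\operatorname{tr}(P_EG)\operatorname{tr}(G^{-1})$. Therefore
$$\mathbb E\|\alpha_\xi\|^2=\operatorname{tr}(P_EG)/d\ge\theta^2/4.$$

Clip $\xi$ to $[-\Lambda,\Lambda]$, and write $\xi=\Lambda r+e$ with $r\in[-1,1]^{\mathcal S}$. For a standard Gaussian $X$ we have $\mathbb E(|X|-\Lambda)_+^2\le e^{-\Lambda^2/2}$. Thus $\mathbb E\,e(s)^2\le\beta^2$ for every $s$.

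By (4), each entry of $\alpha_e$ is a linear form in $e$ whose coefficients have $\ell_1$ norm at most $2H$. Minkowski's inequality gives $(\mathbb E\|\alpha_e\|^2)^{1/2}\le2H\beta\le\theta/4$. It follows that $\mathbb E\|\alpha_r\|^2\ge(\theta/(4\Lambda))^2$. By (9) and Jensen's inequality,
$$\mathbb E\max_{M\in\mathcal K}\langle r,M-\rho\rangle\ge4\eta.\tag{10}$$

**Step 4: the library.** For each library policy $\sigma$, the variable $\langle\xi,M^\sigma-\rho\rangle$ is a centered Gaussian with variance at most $2C/d$. Also, $|\langle e,M^\sigma-\rho\rangle|\le\sqrt C\|e\|$. The standard bound on the maximum of $2^b$ Gaussians gives
$$\mathbb E\max_\sigma\langle r,M^\sigma-\rho\rangle\le2\sqrt{Cb/d}+\sqrt C\beta\le2\sqrt{Cb/d}+\eta.$$
The library has regret at most $\eta$, so (10) implies $4\eta\le2\sqrt{Cb/d}+2\eta$. Hence $d\le Cb/\eta^2$. ∎

### A.5. Extended counterexample: proof of Theorem 4.5

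Fix an integer $\ell\ge\max\{64,4/\eta^2\}$. Let $q=32\ell$, and let $N$ be a large multiple of $\ell$. For $g\in\mathbb R^N$, write $\bar g$ for its mean and $\bar g_U$ for its mean on $U\subseteq[N]$.

**A sampler.** There are $q$ partitions of $[N]$ into blocks of size $\ell$ such that
$$\mathbb E_U|\bar g_U-\bar g|\le2/\sqrt\ell\qquad\text{for all }g\in[-1,1]^N.\tag{11}$$
Here $U$ is uniform among the $32N$ blocks, and blocks of different partitions are treated as distinct.

To see this, generate the partitions from independent uniform permutations. For fixed $g$, the left side of (11) has expectation at most $1/\sqrt\ell$. A transposition changes it by at most $4/(qN)$. Expose the $qN$ permutation entries one at a time. Azuma's inequality bounds the probability that (11) fails for $g$ by $\exp(-qN/(32\ell))=e^{-N}$. A union bound covers all $g\in\{\pm1\}^N$, and convexity extends (11) to the cube.

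**The MDP.** Draw $c_1,\dots,c_N$ independently and uniformly from $\{\pm1\}^N$. There are three layers of states.

- The *root* is the initial state and has actions $i\in[N]$. Action $i$ draws a uniform block $U$ and moves to the context $(U,\{\pm c_i|_U\})$.
- There is a *context* $(U,\{\pm w\})$ for each block $U$ and each pair of opposite sign vectors on $U$. Its two actions are $w$ and $-w$. Action $w$ draws a uniform $u\in U$ and moves to the outcome $(u,w(u))$.
- An *outcome* $(u,y)\in[N]\times\{\pm1\}$ is absorbing and has one action.

Thus $n=(3+32\cdot2^\ell)N$. The three layers have occupancy $1-\gamma$, $(1-\gamma)\gamma$ and $\gamma^2$.

**Part 1.** The library consists of $2N$ policies $\sigma_{i,\pm}$. The policy $\sigma_{i,\pm}$ plays $i$ at the root and $\pm c_i|_U$ at the resulting context.

Fix a reward $r\in[-1,1]^{\mathcal X}$. On outcomes, write it as $r(u,y)=h(u)+y\,g(u)$, where $|g|\le1$. Let $i$ be the root action of an optimal deterministic policy. By (11), the expected outcome reward of that policy is at most
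$$\bar h+\mathbb E_U\big|\overline{(c_ig)}_U\big|\le\bar h+|\overline{c_ig}|+2/\sqrt\ell.$$
One of the policies $\sigma_{i,\pm}$ has expected outcome reward $\bar h+|\overline{c_ig}|$. It uses the same root action and has the same context distribution. Its regret is therefore at most $2/\sqrt\ell\le\eta$ if $r$ is a state reward. Rewards on context actions add at most $2/H$.

**Part 2.** By Part 1 and $\ell_1$–$\ell_\infty$ duality, every achievable state marginal is within $\ell_1$ distance $\eta$ of the convex hull of the library's state marginals.

These marginals have density at most $2^\ell$ with respect to the measure that spreads each layer's occupancy uniformly over that layer. Given a convex combination of them, draw $j=\ell2^\ell$ of its members independently and average. The expected $\ell_1$ error is at most the root mean square $L^2$ error of the densities, which is at most $\sqrt{2^\ell/j}\le\eta$. The at most $(2N)^j$ possible averages thus give a library with regret at most $2\eta$ on $\mathcal U_\infty^{\mathcal S}$.

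**Part 3.** With probability tending to one as $N\to\infty$, we have $|\overline{c_ic_{i'}}|\le1/4$ for all $i\ne i'$. Suppose that this holds, and that a backward map of rank $d$ has regret below $1/16\le\gamma^2/4$ on $\mathcal U_0^{\mathcal S}$.

Consider the state reward that equals $y\,c_i(u)$ on outcomes and zero elsewhere. Its optimal value is $\gamma^2$. Hence some $\pi_{z_i}$ has expected outcome reward above $3/4$. By (11), any root action $i'\ne i$ yields at most $1/4+2/\sqrt\ell\le1/2$. Conditional on root action $i$, the expected outcome reward must therefore exceed $3/4$. Equivalently, $\pi_{z_i}$ plays $-c_i|_U$ with average probability below $1/8$.

It follows that, for each $i$, there is a partition $\mathcal P_i$ in which more than three quarters of the blocks $U$ have the following property. At the context $x(i,U)=(U,\{\pm c_i|_U\})$, the policy $\pi_{z_i}$ gives the action $c_i|_U$ probability above $1/2$.

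Outcomes have one action, so their soft values are linear in $z$. The log-odds at a context $x$ are then $\varphi_x^\top z$ for some $\varphi_x\in\mathbb R^d$. Orient them toward the action whose first entry is $+1$, and let $\omega_{iU}$ be the first entry of $c_i|_U$. We have shown that
$$\operatorname{sign}\big(\varphi_{x(i,U)}^\top z_i\big)=\omega_{iU}\tag{12}$$
for more than three quarters of the $L=N^2/\ell$ pairs $(i,U)$ with $U\in\mathcal P_i$.

We now bound the probability that any partitions and vectors achieve this. Fix one of the $q^N$ choices of $(\mathcal P_i)_i$, and condition on the contexts $x(i,U)$ for all $i$ and all $U\in\mathcal P_i$. Blocks of a partition are disjoint, so the $L$ signs $\omega_{iU}$ remain independent and uniform. The expressions $\varphi_{x(i,U)}^\top z_i$ are now $L$ fixed quadratic polynomials in at most $dn$ variables.

By Warren's theorem, $L$ real polynomials of degree at most two in $v\le L$ variables realize at most $(16eL/v)^v$ sign patterns in $\{-,0,+\}^L$ (Warren, 1968; Alon, 1995). If $dn\le L/1000$, this number is at most $e^{L/16}$. By Hoeffding's inequality, a fixed pattern agrees with three quarters of the $\omega_{iU}$ with probability at most $e^{-L/8}$.

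The total probability is therefore at most $q^Ne^{-L/16}$, which tends to zero. So for all large $N$, some choice of $c_1,\dots,c_N$ rules out every rank
$$d\le\frac{N^2}{1000\,\ell\,n}=\frac{n}{1000\,\ell\,(3+32\cdot2^\ell)^2}.$$
This proves Part 3. ∎
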